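# Incentivizing Exploration with Heterogeneous Utilities: A Short Proof

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In this paper, we give a short proof of the two main theorems of [1]. There, myopic agents with different linear preferences choose among $N$ arms, each with $m$ unknown attributes, and a principal may pay them to try neglected arms. The theorems say that if every arm is best for some agents, a simple policy pays $O(N^2)$ in expectation and has expected regret $O(N^2m+Mm^2(\log T)^2)$. Here $M$ measures how common nearly indifferent agents are. We prove both statements for the same policy under the same assumptions. The argument also improves $(\log T)^2$ to $\log T$.

The idea is to draw all the observation noise in advance and condition on it. The noise alone determines a round $L$ after which nobody is paid, so the number of payments and the lengths of rounds follow by counting. One Gaussian tail bound then controls $L$, the size of the payments, and the regret. This replaces the iterated-logarithm inequality of [12], the stopping times, the decomposition into envelopes, and the horizon-dependent threshold used in [1].

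Earlier work falls into two groups, according to whether exploration is paid for. The model with payments originates in [4]. Closest to [1] is the paper of Chen, Frazier and Kempe [3], which obtains regret $O(Ne^{2/p}+N\log^3T)$ and payments $O(N^2e^{2/p})$ when each arm is best for at least a fraction $p$ of the agents. The bounds below are polynomial in $1/p$. We keep two ideas from [1], and prove both afresh: accurate estimates make payments unnecessary, and a round splits into geometric waiting times.

Without payments, [2] and [7] show that diverse contexts can do the exploring for a greedy learner. That a margin condition makes regret quadratic in the estimation error is familiar from [5] and [2]. Drawing observations in advance is the standard stack-of-rewards construction [8], and our Lemma 1 is a classical line-crossing bound (see [6, 9]). Our contribution is the way these tools are combined.

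Section 2 recalls the model, Section 3 states the policy and proves the bounds, and Section 4 concludes.

## 2 Problem Setting

There are $N\ge2$ arms with unknown attribute vectors $u_1,\dots,u_N\in\mathbb R^m$. Each pull of arm $i$ publicly reveals $u_i$ plus independent $\mathcal N(0,\sigma^2I_m)$ noise, where $\sigma>0$. Every arm is observed once at time $0$. Let $u_{i,t}$ be the average of the observations of arm $i$ made before time $t$.

Agents $t=1,2,\dots$ have private preference vectors $\theta_t$, drawn independently from a known distribution $F$. We write $F(\cdots)$ for the fraction of preference vectors satisfying a condition. The principal offers payments $c_{i,t}\ge0$, and agent $t$ pulls an arm $A_t$ maximizing $\theta_t\cdot u_{i,t}+c_{i,t}$, with ties going to the larger offer. The payment and regret at time $t$ are
$$c(t)=c_{A_t,t},\qquad r(t)=\max_i\theta_t\cdot u_i-\theta_t\cdot u_{A_t}.$$

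Let $B(\theta)$ be the best arm for $\theta$, and let $\Delta(\theta)$ be its utility advantage over the second best arm. *Round $n$* consists of the times at which the least observed arm has exactly $n$ past observations.

## 3 Algorithm and Upper Bound

### 3.1 The Algorithm

**Algorithm 1** (from [1]). At a time $t$ in round $n$, let $V$ be the set of arms already pulled in this round, and let
$$q_i=F(\theta\cdot u_{i,t}>\theta\cdot u_{j,t}\text{ for all }j\ne i).$$

- If some $i\notin V$ has $q_i<1/n$, pick such an $i$ uniformly at random. Offer $\max_{\theta\in\operatorname{supp}F,\,j}\theta\cdot(u_{j,t}-u_{i,t})$ for arm $i$ and nothing for the others.
- Otherwise, offer nothing.

In the first case the agent pulls $i$ almost surely. This holds even if the offer is zero: Assumption 1 below gives $\theta_t\neq0$ almost surely, so with Gaussian noise, ties between estimated utilities have probability zero.

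### 3.2 Assumptions

The assumptions are those of [1].

**Assumption 1.** *Conditionally on which arms are best and second best for $\theta$, the probability that $\Delta(\theta)\le y$ is at most $My$, for every $y>0$.*

**Assumption 2.** *The support of $F$ lies in $[-W,W]^m$.*

**Assumption 3.** *$p=\min_iF(B=i)$ is positive.*

Let $R=\max_{\theta\in\operatorname{supp}F,\,i,j}\theta\cdot(u_i-u_j)$, so that $r(t)\le R$. Fix $\delta>0$ such that
$$F(B=i,\ \Delta>\delta)\ge p/2\quad\text{for all }i.\tag{1}$$
This number plays the role of $\delta_0$ in [1]. Averaging Assumption 1 shows that $\delta=1/(2M)$ always works, and that $F(\Delta\le y)\le My$.

### 3.3 General Results

Put
$$v=8\sigma^2W^2m,\qquad \lambda=2+\log\frac{8N}p,\qquad \Lambda=\frac4p+\frac{v\lambda}{\delta^2}.$$
As in [1], constants in $O(\cdot)$ may depend on $p,\delta,R,W,\sigma$, and in Theorem 1 also on $m$. Since $p\le1/N$, we give the bounds explicitly as well.

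**Theorem 1.** *Under Algorithm 1,*
$$\mathbb E\sum_{t=1}^\infty c(t)\le N\Lambda\big(R+m\sqrt{v\lambda}\big)=O(N^2).$$

**Theorem 2.** *Under Algorithm 1, for every $T\ge2$,*
$$\mathbb E\sum_{t=1}^Tr(t)\le R(N\Lambda+\lambda\Lambda^2)+\frac{4Mv\lambda^2}{p}(1+\log T)=O\big(N^2m+Mm^2(\log T)^2\big).$$

We first set up notation for three lemmas. Draw an infinite sequence of observations for each arm in advance, independently of the agents and of the principal's random choices, and let each pull reveal that arm's next entry. This does not change the law of the process. Call these sequences the *table*. Given the table and the past, $\theta_t$ still has law $F$.

Let $\epsilon_{i,k}$ be the average of the first $k$ entries for arm $i$, minus $u_i$, and define
$$D_n(\theta)=2\max_i\sup_{k\ge n}|\theta\cdot\epsilon_{i,k}|.$$
At any time $t$ in round $n$, every arm has at least $n$ observations. Hence, for all $i,j,\theta$,
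$$\big|\theta\cdot(u_{i,t}-u_{j,t})-\theta\cdot(u_i-u_j)\big|\le D_n(\theta).\tag{2}$$

Call round $n$ *late* if $n\ge4/p$ and $F(D_n>\delta)\le p/4$, and *early* otherwise. Since $D_n$ is nonincreasing in $n$, the early rounds form an initial segment. Their number $L$ depends only on the table.

Finally, let $Y$ be $\log(8N/p)$ plus a standard exponential variable, so that
$$P(Y>y)=\min\{1,(8N/p)e^{-y}\},\qquad \mathbb EY\le(\mathbb EY^2)^{1/2}\le\lambda.$$
Write $X\preceq X'$ if $P(X>x)\le P(X'>x)$ for all $x$. In that case $\mathbb E\varphi(X)\le\mathbb E\varphi(X')$ for every nondecreasing $\varphi\ge0$.

The first lemma uses Ville's inequality [11]: a nonnegative supermartingale started at $1$ ever reaches $a>0$ with probability at most $1/a$.

**Lemma 1.** *For fixed $\theta\in[-W,W]^m$ and $x>0$, we have $P(D_n(\theta)>x)\le2Ne^{-nx^2/v}$. In particular, $D_n(\theta)\preceq\sqrt{vY/n}$.*

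*Proof.* Fix an arm $i$ and a sign. The walk $S_k=\pm2k\,\theta\cdot\epsilon_{i,k}$ has independent centered Gaussian steps of variance at most $v/2$. Thus $\exp((2xS_k-kx^2)/v)$ is a supermartingale started at $1$. If $S_k>kx$ for some $k\ge n$, it exceeds $e^{nx^2/v}$. Apply Ville's inequality and sum over the $2N$ choices of arm and sign. □

The second lemma says that there are few early rounds.

**Lemma 2.** *$\mathbb EL^2\le\Lambda^2$.*

*Proof.* Let $x\ge4/p$ and $n=\lfloor x\rfloor+1$. If $L>x$, then round $n$ is early, so $F(D_n>\delta)>p/4$. Markov's inequality and Lemma 1 give
$$P(L>x)\le\frac4p\int P(D_n(\theta)>\delta)\,dF(\theta)\le\frac{8N}pe^{-x\delta^2/v}.$$
Hence $L\preceq4/p+vY/\delta^2$, and the right side has second moment at most $\Lambda^2$. □

The third lemma counts payments and time steps.

**Lemma 3.** *Condition on the table. An early round $n$ has at most $N$ payments and expected length at most $N+\lambda n$. A late round has no offers and expected length at most $4\lambda/p$.*

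*Proof.* Let $h$ be the number of arms outside $V$. Throughout round $n$ we have $h\ge1$, because an arm with exactly $n$ observations has not been pulled in this round. Each payment lowers $h$, so there are at most $N$ payments.

At each step, either the algorithm selects an arm and $h$ drops, or all $h$ arms have $q_i\ge1/n$ and $h$ drops with probability at least $h/n$. The expected length is therefore at most $\sum_{h=1}^N(1+n/h)\le N+\lambda n$.

Now suppose that the round is late. By (2), every $\theta$ with $B(\theta)=i$ and $\Delta(\theta)>\delta\ge D_n(\theta)$ strictly prefers $i$ under the current estimates. By (1),
$$q_i\ge p/2-p/4=p/4\ge1/n\quad\text{for all }i.$$
So no offer is made, and $h$ drops with probability at least $hp/4$ at each step. The expected length is at most $\sum_{h=1}^N4/(hp)\le4\lambda/p$. □

Both theorems now follow.

*Proof of Theorem 1.* By Lemma 3 there are at most $NL$ payments. Let $e_1,\dots,e_m$ be the coordinate vectors. By (2) and the triangle inequality, each payment is at most
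$$R+\sup_{\theta\in[-W,W]^m}D_1(\theta)\le R+\sum_{l=1}^mD_1(We_l).$$
Lemma 1 gives $\mathbb ED_1(We_l)^2\le v\lambda$. By Cauchy–Schwarz and Lemma 2, the expected total payment is at most $N\Lambda(R+m\sqrt{v\lambda})$. This is $O(N\log^{3/2}N)$, hence $O(N^2)$. □

*Proof of Theorem 2.* By Lemmas 2 and 3, the early rounds contribute expected regret at most
$$R\,\mathbb E\sum_{n=1}^L(N+\lambda n)\le R(N\Lambda+\lambda\Lambda^2).$$

In a late round $n$, an agent $\theta$ receives no offer, so by (2) her regret is at most $D_n(\theta)$. If it is nonzero, it is also at least $\Delta(\theta)$. Given the table and the past, each step of this round therefore has expected regret at most
$$\rho_n=\int D_n(\theta)\,\mathbf 1\{\Delta(\theta)\le D_n(\theta)\}\,dF(\theta).$$
For fixed $\theta$, the integrand is nondecreasing in $D_n(\theta)$. With $Z=\sqrt{vY/n}$, Lemma 1 and Fubini's theorem give
$$\mathbb E\rho_n\le\mathbb E\big[Z\,F(\Delta\le Z)\big]\le M\,\mathbb EZ^2\le Mv\lambda/n.$$

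Since $\rho_n$ depends only on the table, Lemma 3 bounds the expected regret of a late round $n$, given the table, by $4\lambda\rho_n/p$. Only rounds $n\le T$ can start by time $T$, so the late rounds contribute at most
$$\frac{4\lambda}p\sum_{n=1}^T\mathbb E\rho_n\le\frac{4Mv\lambda^2}p(1+\log T).\tag{3}$$

This proves the explicit bound. As $\lambda\le2+\log(8/p^2)$, we have $v,\Lambda=O(m)$, and the bound is $O(Nm+m^2+Mm\log T)$. Finally, $1=F(\Delta\le R)\le MR$ gives $m^2\le RMm^2$, which yields the stated form. □

The coefficient of $(\log T)^2$ in [1] involves neither $N$ nor $p$. That form is also available here: by the inequality $2ab\le a^2+b^2$, the right side of (3) is at most
$$\sigma^2W^2M\big(m^2(1+\log T)^2+256\lambda^4/p^2\big).$$

The constant-regret corollary of [1] follows in the same way.

**Corollary 1.** *If $F(\Delta\le\gamma)=0$ for some $\gamma>0$, then for every $T$ the expected cumulative regret is at most $R(N\Lambda+\lambda\Lambda^2)+8NRv\lambda/(p\gamma^2)$. For fixed $m$ and $\gamma$, this is $O(N^2)$.*

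*Proof.* An agent in a late round $n$ now errs only if $D_n(\theta)>\gamma$, so we may replace $\rho_n$ by $R\,F(D_n>\gamma)$. By Lemma 1, the expectations of these terms sum to at most $2NR\sum_{n\ge1}e^{-n\gamma^2/v}\le2NRv/\gamma^2$. □

### 3.4 Practical Issues

A cheaper variant in [1] lowers the offer for the selected arm, keeping the probability that it is pulled at least $1/n$. Each payment still lowers $h$, and late rounds are unaffected. In an early round, $h$ drops with probability at least $1/n$ at each step, so the expected length is at most $Nn$. Thus Theorem 1 holds unchanged, and Theorem 2 and Corollary 1 hold with $RN\Lambda^2$ as their first term.

## 4 Conclusion

We have derived the payment and regret theorems of [1] from one maximal inequality and a count of the steps in each round. The same argument shows that, under the margin condition (Assumption 1, of the type studied in [10]), the regret of the policy is $O(\log T)$. This is the order of the lower bound given in Section 4 of [1].
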